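# How many candidate hyperplanes does exact 0-1 loss linear classification need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the number of points misclassified by a hyperplane is a finite problem. For $N$ points in general position in $\mathbb R^D$, one of the $\binom ND$ hyperplanes through $D$ of the points is optimal, and the incremental cell enumeration (ICE) algorithm of He and Little tests them all. Each test settles $2^D$ dichotomies, while the number of dichotomies, up to sign, is only about the number of tests. One might therefore expect a $2^{-D}$ fraction of the candidates to be enough.

We study the smallest family of candidates that contains an optimal classifier for every labeling of the data. As $N\to\infty$, the fraction needed in the worst case lies between $1/(D+1)$ and $1/(D+1)+O(D^{-3/2})$, and it equals $1/4$ for $D=3$. This is an art gallery theorem for hyperplane arrangements, of which only the planar case appears to have been known.

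For independent samples from any density, the fraction is $O(D^{-2}\log^3D)$. For every log-concave density it is $\Omega(D^{-2})$. The expected exponential saving is thus impossible even on Gaussian data.

## 1 Introduction

An exact classifier is often fitted many times to the same features. Permutation tests change the labels, multi-label problems supply many of them, and boosting changes the weights. It then makes sense to discard, once and for all, the candidate classifiers that will never be needed.

Nguyen and Sanner (2013) searched the hyperplanes through $D$ data points. He and Little (2023) proved that these always include an optimum of the 0-1 loss, and built ICE on this fact. They also compared three counts: the $\binom ND$ candidates, the $2^D\binom ND$ ways of perturbing them, and Cover's (1965) number of linear dichotomies,
$$\mathrm{Cover}(N,D+1)=2\sum_{d=0}^{D}\binom{N-1}{d}=(2+o(1))\binom ND .$$
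The comparison shows that ICE meets the average dichotomy about $2^D$ times. This leads to our question.

> *If the features are known but the labels are not, how many of the $\binom ND$ candidates must be kept?*

By duality, we are asking how many vertices are needed to touch every cell of a hyperplane arrangement. Bose et al. (2013) solved this problem for lines. They showed that one third of the vertices is asymptotically sufficient, by a sweep coloring, and necessary, by the arrangements of Füredi and Palásti (1984). Their argument uses the fact that a properly colored polygon lacks at most one of three colors. This has no direct analogue in higher dimensions, where a properly colored cube may show only two colors. Random selection gives a fraction of order $(\log D)/D$, and we know of no better earlier bound for large $D$.

Related work addresses different quantities. Cardinal and Felsner (2013) guard cells with hyperplanes instead of vertices. Hörrmann et al. (2015) study the zero cell of high-dimensional Poisson tessellations. Munteanu, Omlor and Phillips (2026) give conditional lower bounds on the exponent of $N$ in the running time of exact classification.

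Our contributions are the following.

- **The worst-case fraction.** It is $(1+O(D^{-1/2}))/(D+1)$, and exactly $1/4$ in dimension three (Theorem 1).
- **A structural bound for arrangements.** In every simple arrangement, the number of bounded cells with at most $D^2/8$ vertices is at most $3/(D+1)$ times the number of vertices (Lemma 4).
- **The fraction for random data.** It is $D^{-2}$, up to logarithmic factors, for every log-concave distribution. The upper bound holds for every density (Theorem 2).
- **The extreme cases.** The most favorable data need a $2^{-D}$ fraction. A family fixed before seeing the features needs almost every candidate (Propositions 1 and 2).

Section 2 develops the theory, Section 3 treats the extreme cases, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Theory

### 2.1 Problem definition

Let $D\ge2$ and $N\ge D+2$. A data set $\mathcal D=\{x_1,\dots,x_N\}\subset\mathbb R^D$ is always assumed to be in *general position*: any $D+1$ of the vectors $\bar x_n=(x_n,1)$ are linearly independent. For labels $l\in\{\pm1\}^N$ and $w\neq0$, put
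$$E(w,l)=\#\{n: l_n\,w^T\bar x_n<0\}.$$
As in ICE, points on the hyperplane count as correct. There are at most $D$ of them, and a small perturbation moves each to its correct side. The minimum of $E$ is therefore the usual minimum 0-1 loss.

For a $D$-subset $s$ of indices, let $w_s$ be a nonzero vector orthogonal to all $\bar x_n$ with $n\in s$.

**Definition 1.** *Sufficient family.* A family $\mathcal S$ of $D$-subsets is *sufficient* for $\mathcal D$ if, for every $l$, some $\pm w_s$ with $s\in\mathcal S$ minimizes $E(\cdot,l)$. Let $\tau(\mathcal D)$ be the least size of a sufficient family.

We write
$$V=\binom ND,\qquad U=\sum_{d=0}^{D-1}\binom{N-1}{d}.$$
For fixed $D$ we have $U=O(N^{D-1})=o(V)$.

### 2.2 Vertices and cells of the dual arrangement

The hyperplanes $h_n=\bar x_n^\perp$ form a simple arrangement in projective $D$-space. Its closed cells are simple $D$-polytopes, one for each pair of opposite dichotomies. We identify its vertices with the $D$-subsets $s$.

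**Lemma 1.** *A family is sufficient if and only if it contains a vertex of every cell.*

Through a vertex $s$ pass $D$ lines, one for each set $s\setminus\{i\}$. Each line carries two edges at $s$.

**Definition 2.** *Stops and defect.* If an edge leaves $s$ and ends at $(s\setminus\{i\})\cup\{a\}$, its *stop* is $a$. The *defect* $j(s)$ is $D$ minus the largest number of edges at $s$ with a common stop.

The two edges on one line have different stops, because the line has at least three vertices. Hence $j(s)\ge0$.

Call a $(D+1)$-set $T$ *simplicial* if it is the set of facets of a cell that is a simplex. The vertices of that cell are the $D$-subsets of $T$. Simplicial sets will give our lower bounds.

**Lemma 2.** *(a) Let $|T|=D+1$. For each $i\in T$, let $f_i\ne0$ be orthogonal to the $\bar x_k$ with $k\in T\setminus\{i\}$. Suppose that for each $n\notin T$, the numbers $f_i^T\bar x_n$, $i\in T$, all have the same sign. Then $T$ is simplicial.*

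*(b) Each vertex lies in at most two simplicial sets.*

The upper bounds start from the observation that a cell with few vertices looks almost like a simplex at each of them.

**Lemma 3.** *Let $s$ be a vertex of a cell $F$ with $m$ vertices. Let $k$ be the largest number of edges of $F$ at $s$ with a common stop. Then $s$ and the other ends of these $k$ edges are pairwise adjacent in $F$, and*
$$m\ge D+1+\tfrac12D(D-k).$$
*In particular, $m\ge\frac12D(j(s)+1)$.*

### 2.3 Worst-case data

Fix a generic affine chart. It contains all $V$ vertices, and each line of the arrangement crosses every hyperplane that does not contain it. Exactly $\binom{N-1}D$ cells are bounded in the chart, and there are $U$ others (see He and Little, 2023, Lemmas 1 and 2).

Call a bounded cell *small* if it has at most $D^2/8$ vertices.

**Lemma 4.** Small cell lemma. *There are at most $3V/(D+1)$ small cells.*

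A proper coloring of the vertices puts most colors on every small cell, and a sparse random set of vertices meets almost all other cells. Lemma 4 makes it cheap to repair the cells that both of these miss.

**Algorithm 1: Pruned ICE**

1. Visit the vertices in increasing order of a generic linear height. Give each one of $D+1$ colors that none of its lower neighbors has.
2. Let $\mathcal S$ be a uniformly random color class.
3. Add each vertex independently with probability $p=\min\{1,\ \frac32D^{-3/2}+16D^{-2}\ln D\}$.
4. Add one vertex of each cell that is still missed.
5. For each labeling supplied later, return the best $\pm w_s$ with $s\in\mathcal S$.

Step 1 is possible because a vertex has at most $D$ lower neighbors. It is the sweep coloring of Felsner et al. (2006). By Lemma 1, the output is always optimal.

**Theorem 1.** Worst-case pruning theorem.

*(a) Every data set satisfies*
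$$\tau(\mathcal D)\le\Big(\frac1{D+1}+\frac3{D^{3/2}}+\frac{16\ln D+1}{D^2}\Big)V+U .$$

*(b) For all $N$ and $D$, some data set satisfies $\displaystyle\tau(\mathcal D)\ge\frac1{D+1}\binom{N-1}D$.*

*(c) If $D=3$, every data set satisfies $\tau(\mathcal D)\le V/4+U$.*

The data in (b) lie on a rational curve with a group law. The construction is a higher-dimensional version of that of Füredi and Palásti. Lin and Swanepoel (2020) use the same curves to produce many hyperplanes through $D+1$ points. We shift the group relation by half a step, which turns these coincidences into simplicial cells.

### 2.4 Random data

In the worst case, almost every vertex has defect zero. For random data such vertices are rare.

**Lemma 5.** *Fix $k\ge2$. Let $y_1,\dots,y_N$ be independent samples from a density on the unit sphere of $\mathbb R^{k+1}$. In the arrangement of the hyperplanes $y_n^\perp$, let $A_N$ be the event that $k$ edges at the vertex $\{1,\dots,k\}$ have a common stop. Then*
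$$\limsup_{N\to\infty}\Pr(A_N)\le\beta_k:=\frac{4\pi\lceil\log_2(k+1)\rceil}{k}.$$

The bound does not depend on the density. It comes from Hilbert's inequality, applied to the linear dependencies among $k+2$ normal vectors.

**Theorem 2.** Random-data pruning theorem. *There are absolute constants $c_1,c_2>0$ with the following properties. Let $\mathcal D$ consist of $N$ independent samples from a density on $\mathbb R^D$.*

*(a) For every density, $\displaystyle\limsup_{N\to\infty}\frac{\mathbb E\,\tau(\mathcal D)}V\le\frac{c_2\ln^3D}{D^2}$.*

*(b) For every log-concave density and every $N\ge D+2$, $\displaystyle\mathbb E\,\tau(\mathcal D)\ge\frac{c_1}{D^2}\binom{N-1}D$.*

### 2.5 Polynomial hypersurface classification

Classification by polynomials of degree $K$ is linear classification of the Veronese image of the data, in dimension $G=\binom{D+K}D-1$. Theorem 1(a) applies to this image.

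**Corollary 1.** *Suppose the Veronese image is in general position. Then some family of at most $\big(\frac1{G+1}+O(G^{-3/2})\big)\binom NG+O_G(N^{G-1})$ hypersurfaces, each through $G$ data points, contains an optimum for every labeling.*

## 3 Two extreme cases

The saving suggested by counting does occur for special data.

**Proposition 1.** *Every data set has $\tau(\mathcal D)\ge2^{-D}V$. The points $x_n=(n,n^2,\dots,n^D)$ have $\tau(\mathcal D)=2^{-D}V+O_D(N^{D-1})$.*

On the other hand, saving any fixed fraction requires looking at the features.

**Proposition 2.** *A family that is sufficient for every data set of $N$ points omits only $O_D(N^{D-2^{1-D}})$ of the $D$-subsets.*

The table collects the results for $N\to\infty$.

| Setting | Fraction of candidates needed |
|---|---|
| Family fixed before seeing the features | $1$ |
| Worst data set | $\frac1{D+1}+O(D^{-3/2})$ |
| Log-concave sample | between $c_1D^{-2}$ and $c_2D^{-2}\ln^3D$ |
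| Best data set | $2^{-D}$ |

## 4 Summary, discussion and future work

Although ICE meets the average dichotomy exponentially often, only a polynomial part of this redundancy can be removed before the labels arrive. The saving is a factor of about $D$ in the worst case and about $D^2$ on log-concave data. In both cases the obstruction is the abundance of simplicial cells.

These results count candidates. They are not lower bounds on running time, and they do not restrict methods that prune using the labels. Algorithm 1 builds the whole arrangement, so it helps only when the features are reused. The error term in Theorem 1(a) is not optimized and is large for small $D$.

We conjecture that the worst-case fraction is exactly $1/(D+1)$, but have not proved this for any $D\ge4$. It also remains open whether the logarithms in Theorem 2 are needed, and whether Corollary 1 is sharp when $K\ge2$.

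## Appendix A Proofs

### A.1 Vertices and cells

**Proof of Lemma 1.** If $l$ is the sign vector of a cell, the optimal loss is zero, and it is attained only on that closed cell. A sufficient family must therefore contain one of its vertices.

Conversely, for any $l$, some optimum lies in the interior of a cell. Moving to a vertex of this cell only replaces signs by zeros, so the loss does not increase. ∎

**Proof of Lemma 2.** (a) By general position, $f_i^T\bar x_i\ne0$. So the $f_i$ generate a simplicial cone bounded by the hyperplanes of $T$. By assumption, no other hyperplane meets this cone outside the origin.

(b) If $s\cup\{a\}$ is simplicial, then $D$ of the $2D$ edges at $s$ have stop $a$. ∎

**Proof of Lemma 3.** Since $F$ is simple, any two of its edges at $s$ span a 2-face. If both have stop $a$, their other ends lie on $h_a$. The hyperplane $h_a$ supports this polygon, so these ends are adjacent. This proves the first claim.

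If the two stops differ, the 2-face is not a triangle, so it has a vertex $s'$ on neither edge. The smallest face containing $s$ and $s'$ is this 2-face. Hence $s'$ is not a neighbor of $s$ in $F$, and different pairs of edges give different vertices $s'$.

Let the stops have multiplicities $k_1,k_2,\dots\le k$. The number of pairs with different stops is
$$\tfrac12\Big(D^2-\sum_i k_i^2\Big)\ge\tfrac12D(D-k).$$
Adding $s$ and its $D$ neighbors gives the bound on $m$. Finally, $D-k\ge j(s)$. ∎

### A.2 Worst-case data

**Proof of Lemma 4.** Call a pair $(s,a)$ *heavy* if more than $2D/3$ edges at $s$ have stop $a$. There are at most $2V$ heavy pairs. We assign more than $2(D+1)/3$ of them to each small cell, using no pair twice.

Let $F$ be small. By Lemma 3, at each vertex $s$ of $F$, more than $3D/4$ edges of $F$ have a common stop $a$. This stop is unique. Let the *block* $B(s)$ consist of $s$ and the other ends of those edges. Its members are pairwise adjacent $D$-subsets of $T=s\cup\{a\}$.

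If $s'\in B(s)$, the edges from $s'$ to the other members of $B(s)$ all have the single element of $T\setminus s'$ as their stop. Thus $B(s)\subseteq B(s')$, and equality follows by symmetry. The blocks therefore partition the vertices of $F$. Their number $t$ satisfies
$$t<\frac{D^2/8}{3D/4}=\frac D6 .$$

Let $T_1,\dots,T_t$ be the corresponding $(D+1)$-sets. The graph of $F$ is connected, so we can order the blocks so that each after the first is joined by an edge to an earlier one. The sets of two such blocks share at least $D-1$ elements. Each new set therefore removes at most two elements from the intersection of the earlier sets, and
$$|T_1\cap\dots\cap T_t|\ge D+3-2t>\tfrac23(D+1).$$

Fix $a$ in this intersection. The only vertex of block $i$ that can lie off $h_a$ is $T_i\setminus\{a\}$. So at most $t$ vertices of $F$ lie off $h_a$. Let $s$ be a vertex of $F$ farthest from $h_a$ in the chart. At least $D-(t-1)>2D/3$ of its neighbors in $F$ lie on $h_a$, so $(s,a)$ is heavy. Assign this pair to $F$.

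No line of the arrangement through $s$ is parallel to $h_a$. By the choice of $s$, on each such line the edge of $F$ is the one pointing toward $h_a$. These $D$ edges determine $F$, so no other cell is assigned $(s,a)$. ∎

**Proof of Theorem 1(a).** The bound is trivial if $p=1$, so assume $p<1$. We estimate the expected size of the family in Algorithm 1. Steps 2 and 3 contribute at most $V/(D+1)+pV$. In step 4, the unbounded cells contribute at most $U$.

There are at most $V$ bounded cells that are not small. Step 3 misses each of them with probability at most $e^{-pD^2/8}\le D^{-2}$.

Consider a small cell with $m$ vertices. By Lemma 3, it has $k+1$ pairwise adjacent vertices with $D-k\le2m/D$. It therefore lacks at most $2m/D$ colors. The probability that steps 2 and 3 both miss it is at most
$$\frac{2m}{D^2}\,e^{-pm}\le\frac2{epD^2}.$$
By Lemma 4, the small cells contribute at most
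$$\frac{6V}{epD^3}\le\frac4e\,D^{-3/2}V<\frac32D^{-3/2}V .$$
Adding the contributions proves the bound. ∎

**Proof of Theorem 1(b).** Choose a residue $r$ modulo $N$ that is the sum of at least
$$\frac1N\binom N{D+1}=\frac1{D+1}\binom{N-1}D$$
of the $(D+1)$-subsets of $\{1,\dots,N\}$. No two of these subsets share $D$ elements. By Lemma 1, it suffices to construct data for which all of them are simplicial.

Consider the real homogeneous polynomials of degree $D+1$ in $\cos(\pi t/N)$ and $\sin(\pi t/N)$. They form a space of dimension $D+2$. Let $c(f)$ be the coefficient of $e^{\mathrm i\pi(D+1)t/N}$ in $f$. The product
$$P(t)=\prod_{k=0}^D\sin\frac{\pi(t-t_k)}N$$
has $c(P)=(2\mathrm i)^{-D-1}e^{-\mathrm i\pi\sum_kt_k/N}$.

Let $W$ be the subspace on which $(2\mathrm i)^{D+1}e^{\mathrm i\pi(r+1/2)/N}c(f)$ is real. Then $\dim W=D+1$, and
$$P\in W\iff\sum_kt_k\equiv r+\tfrac12\pmod N. \tag{1}$$

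A polynomial of the above kind that vanishes at $D+1$ of the points $1,\dots,N$ is a multiple of the corresponding product. By (1), that product is not in $W$. Hence any $D+1$ of the evaluations $f\mapsto f(n)$ are independent on $W$.

Choose a basis $g_0,\dots,g_D$ of $W$ with all $g_0(n)\ne0$, and put
$$x_n=\big(g_1(n),\dots,g_D(n)\big)/g_0(n).$$
These points are in general position. Identifying weight vectors with elements of $W$, we have $h_n=\{f\in W:f(n)=0\}$.

Let $T$ be a $(D+1)$-subset with sum $r$ modulo $N$. For $i\in T$, let $f_i$ be the product with roots $T\setminus\{i\}$ and $i+\frac12$. By (1), $f_i\in W$. For $n\notin T$, the factor $\sin(\pi(n-i-\frac12)/N)$ has the sign of $n-i$. So $f_i(n)$ has the sign of $\prod_{k\in T}(n-k)$, whichever $i$ is chosen. By Lemma 2(a), $T$ is simplicial. ∎

**Proof of Theorem 1(c).** We find a 4-coloring in which every bounded cell shows all four colors. The smallest color class, with one vertex from each unbounded cell, is then sufficient. We add a matching argument to the planar sweep of Bose et al.

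Fix a generic height. Call a bounded cell *hard* if it has no triangular facet avoiding its top vertex. A simple 3-polytope with at most five facets is a tetrahedron or a triangular prism, and neither is hard. So a hard cell $F$ has at least three facets that avoid its top vertex.

At the top vertex of such a facet, two edges of $F$ go down and the third goes up. The two downward edges determine the facet, so different facets give different vertices. Conversely, a given vertex has exactly one upward edge in only three cells. By Hall's theorem, we can choose one such facet $G(F)$ for each hard cell so that the top vertices of the chosen facets are all distinct.

Color the vertices from the bottom up. At a vertex $s$, impose two requirements.

1. Avoid the colors of the lower neighbors of $s$.
2. If $s$ is the top of a chosen facet whose other vertices show only two colors, avoid those two colors.

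Together these exclude at most three colors, because the chosen facet contains two of the lower neighbors.

If $s$ is the top of a bounded cell whose other vertices lack a color, give $s$ such a color. This meets both requirements, because that cell contains all lower neighbors of $s$ and all 2-faces with top $s$. Otherwise, use any permitted color.

Every bounded cell shows at least three colors below its top vertex, either on a triangular facet or on its chosen facet. Its top vertex supplies the fourth color if it is missing. ∎

### A.3 Random data: the upper bound

The first auxiliary lemma is a version with positive kernel of the weighted Hilbert inequality of Montgomery and Vaughan (1974).

**Lemma 6.** *Let $\theta_1,\dots,\theta_n$ be distinct reals, let $\delta_i=\min_{l\ne i}|\theta_i-\theta_l|$, and let $\psi_i\ge0$. Then*
$$\sum_{i<l}\frac{\psi_i\psi_l}{|\theta_i-\theta_l|}\le\pi\lceil\log_2n\rceil\sum_i\frac{\psi_i^2}{\delta_i}.$$

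**Proof.** Split the points into a left half and a right half, and put the origin at the midpoint of the gap between them. Spread each mass $\psi_i$ uniformly over the interval of length $\delta_i/2$ that starts at $\theta_i$ and points toward the origin. These intervals do not overlap, and distances between the two halves only decrease.

Let $f$ and $g$ be the resulting densities, as functions of distance from the origin. Hilbert's inequality bounds the sum over pairs in opposite halves by
$$\int_0^\infty\!\!\int_0^\infty\frac{f(u)g(v)}{u+v}\,du\,dv\le\pi\|f\|_2\|g\|_2\le\frac\pi2\big(\|f\|_2^2+\|g\|_2^2\big)=\pi\sum_i\frac{\psi_i^2}{\delta_i}.$$
Repeat within each half. The recursion has $\lceil\log_2n\rceil$ levels. ∎

**Lemma 7.** *Let $\nu$ be a finite nonzero measure with a density on the unit sphere of $\mathbb R^k$. Draw a list $S$ of $k$ vectors with law proportional to $|\det S|\,\nu^k$. Independently, take a Poisson process of hyperplanes $\{\xi:u\cdot\xi=t\}$ with intensity $\nu(du)\,dt$.*

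*The hyperplanes orthogonal to the members of $S$ determine $2k$ rays from the origin. The probability that one hyperplane of the process is the first hit on $k$ of these rays is at most $\beta_k$.*

**Proof.** Write $b(\Delta,u)=\max_{\xi\in\Delta}u\cdot\xi-\min_{\xi\in\Delta}u\cdot\xi$. Let $T$ be a list of $k+1$ vectors in general position. A simplex with facets orthogonal to these vectors is unique up to translation and nonzero scaling. Choose one, $\Delta_T$, with
$$\int b(\Delta_T,u)\,\nu(du)=1. \tag{2}$$

For $u\in T$, define
$$\phi(T)=|\det(T\setminus u)|\;b(\Delta_T,u).$$
This does not depend on $u$. Indeed, let the facets be $u_i\cdot\xi=t_i$, and let $\sum\alpha_iu_i=0$ with $|\alpha_i|=|\det(T\setminus u_i)|$. Evaluating this relation at the vertex opposite facet $i$ gives $|\alpha_i|\,b(\Delta_T,u_i)=|\sum_l\alpha_lt_l|$.

A hyperplane $(u,t)$ cuts off at the origin a copy of $\Delta_{S\cup u}$, scaled by $|t|/b(\Delta_{S\cup u},u)$. It is the first hit on $k$ rays exactly when no other hyperplane meets this simplex. By (2) and the Mecke formula, the expected number of such hyperplanes, given $S$, is
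$$\iint e^{-|t|/b(\Delta_{S\cup u},u)}\,dt\,\nu(du)=2q(S),\qquad q(S)=\frac1{|\det S|}\int\phi(S\cup u)\,\nu(du).$$
There are at most two such hyperplanes, so $q\le1$. It remains to bound $\mathbb Eq$.

Take $u_0,\dots,u_{k+1}$ in general position. Let $T_i$ be this list without $u_i$, and $S_{il}$ the list without $u_i$ and $u_l$. Put $L=\lceil\log_2(k+1)\rceil$. We claim that
$$\sum_{1\le i<l\le k+1}\frac{\phi(T_i)\phi(T_l)}{|\det S_{il}|}\le\pi L\sum_{i=1}^{k+1}\phi(T_i)\,b(\Delta_{T_i},u_i). \tag{3}$$

To prove this, write
$$\sum_{i\ge1}\alpha_iu_i=0\quad\text{with }|\alpha_i|=|\det S_{0i}|,\qquad u_0=\sum_{i\ge1}\theta_i\alpha_iu_i .$$
Eliminating $u_i$ from the second relation gives $|\det S_{il}|=|\alpha_i\alpha_l(\theta_i-\theta_l)|$. Put
$$\psi_i=\phi(T_i)/|\alpha_i|=b(\Delta_{T_i},u_0).$$
The left side of (3) is then $\sum_{i<l}\psi_i\psi_l/|\theta_i-\theta_l|$.

Let $\xi$ be the edge vector of $\Delta_{T_i}$ joining the vertices opposite the facets orthogonal to $u_0$ and $u_l$. It is orthogonal to every $u_m$ with $m\ne0,i,l$. The two relations therefore give
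$$\psi_i=|u_0\cdot\xi|=|(\theta_i-\theta_l)\,\alpha_i\,u_i\cdot\xi| .$$
Choose $l$ with $\theta_l$ nearest to $\theta_i$. Since $b(\Delta_{T_i},u_i)\ge|u_i\cdot\xi|$, we get $\phi(T_i)\,b(\Delta_{T_i},u_i)\ge\psi_i^2/\delta_i$. Now Lemma 6 proves (3).

Integrate (3) against $\nu^{k+2}$. Each term on the left gives $\int q^2|\det S|\,d\nu^k$. By (2), each term of the sum on the right gives $\int\phi\,d\nu^{k+1}=\int q\,|\det S|\,d\nu^k$. Therefore
$$\binom{k+1}2(\mathbb Eq)^2\le\binom{k+1}2\,\mathbb Eq^2\le\pi L(k+1)\,\mathbb Eq ,$$
and $2\,\mathbb Eq\le4\pi L/k=\beta_k$. ∎

**Proof of Lemma 5.** Let $f$ be the density. Let $w$ be one of the two unit vectors orthogonal to $y_1,\dots,y_k$, chosen at random. Let $\nu_w$ be the measure with density $f$ on the equator orthogonal to $w$.

We use the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1), with the radial variables integrated out. It says that $w$ has a density and that, given $w$, the list $S=(y_1,\dots,y_k)$ has law proportional to $|\det S|\,\nu_w^k$. Almost surely, $\nu_w$ is finite and nonzero.

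Use the chart $w+\xi/N$ with $\xi\in w^\perp$. Write a further sample as
$$y=\frac{u-tw/N}{\sqrt{1+t^2/N^2}},$$
with $u$ on the equator. Its hyperplane in the chart is $\{u\cdot\xi=t\}$. Given $w$, the density of $(u,t)$, multiplied by $N$, is
$$f_N(w,u,t)=f(y)\,(1+t^2/N^2)^{-(k+1)/2}.$$

For each fixed $M$,
$$\iiint_{|t|\le M}|f_N(w,u,t)-f(u)|\,du\,dt\,dw\to0 .$$
This is clear for continuous $f$. It extends to integrable $f$ by approximation: by rotation invariance, the maps taking $f$ to the two terms have $L^1$ operator norm $O_k(M)$, uniformly in $N$.

It follows that the hyperplanes with $|t|\le M$ converge in total variation, jointly with $(w,S)$, to those of the Poisson process in Lemma 7 with $\nu=\nu_w$. With probability tending to one as $M\to\infty$, that process hits all $2k$ rays within distance $M$. When all rays are hit within this distance, the hyperplanes with $|t|\le M$ determine all the stops. Apply Lemma 7, letting first $N$ and then $M$ tend to infinity. ∎

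**Proof of Theorem 2(a).** Consider $s=\{1,\dots,D\}$, with defect $j$. For $K\subseteq s$, let $A_K$ be the event that one stop occurs on each of the lines $s\setminus\{i\}$ with $i\in K$.

Put $k=|K|$ and condition on the points indexed by $s\setminus K$. Their hyperplanes intersect in a linear subspace of dimension $k+1$. The normalized projections of the other $\bar x_n$ onto this subspace are independent samples from a density on its unit sphere. Lemma 5 and the reverse Fatou lemma give $\limsup_N\Pr(A_K)\le\beta_k$ for $k\ge2$.

At least $\binom{D-j}k$ of the $\binom Dk$ events with $|K|=k$ occur. Moreover,
$$\sum_{k=0}^D\frac{\binom{D-j}k}{\binom Dk}=\sum_{k=0}^D\frac{\binom{D-k}j}{\binom Dj}=\frac{D+1}{j+1}.$$
Taking expectations,
$$\limsup_{N\to\infty}\mathbb E\frac1{j(s)+1}\le\frac{2+\sum_{k=2}^D\beta_k}{D+1}=O\Big(\frac{\ln^2D}D\Big). \tag{4}$$
By exchangeability, the expectation is the same for every vertex.

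Now select each vertex $s$ independently with probability
$$\min\Big\{1,\frac{4\ln D}{D(j(s)+1)}\Big\}.$$
By Lemma 3, every vertex of a cell with $m$ vertices is selected with probability at least $\min\{1,2(\ln D)/m\}$. Each cell is therefore missed with probability at most $D^{-2}$. Add one vertex from each missed cell. There are $(1+o(1))V$ cells, so (4) gives the result. ∎

### A.4 Random data: the lower bound

We use two known facts. Affine images of log-concave distributions are log-concave. Also, every isotropic log-concave density on $\mathbb R^2$ is at most $\rho(z_1)\rho(z_2)$, where $\rho(u)=Ae^{-b|u|}$ and $A,b>0$ are absolute constants. The second fact follows from Kim and Samworth (2016, Theorem 2(a)).

**Lemma 8.** *There is an absolute constant $C\ge1$ with the following property. Let $z$ have a log-concave density. Let $\zeta$ and $\gamma$ be nonconstant affine functions of $z$ that are uncorrelated and have second moment one. Then, for all $\epsilon,\eta>0$,*
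$$\Pr(|\zeta|\le\epsilon,\ |\gamma|\le\eta)\le C\epsilon\eta,\qquad \mathbb E\big[(1+\gamma^2)\mathbf 1\{|\zeta|\le\epsilon\}\big]\le C\epsilon .$$

**Proof.** Write $\zeta=\alpha+\sigma z_1$ and $\gamma=\alpha'+\sigma'z_2$. Here $(z_1,z_2)$ is isotropic and log-concave, $\sigma,\sigma'>0$, and $\alpha^2+\sigma^2=\alpha'^2+\sigma'^2=1$.

We claim that the integral of $\rho$ over $I=\{u:|\alpha+\sigma u|\le\epsilon\}$ is $O(\epsilon)$. This is immediate if $\epsilon\ge1/4$. It is also immediate if $\sigma\ge1/2$, since $I$ has length $2\epsilon/\sigma$. Otherwise $|\alpha|>3/4$, so $|u|\ge1/(2\sigma)$ on $I$. The integral is then at most $2A\epsilon\sigma^{-1}e^{-b/(2\sigma)}=O(\epsilon)$.

The same estimate holds for $\gamma$. Both assertions follow from the product bound on the density and the inequality $\gamma^2\le1+z_2^2$. ∎

**Proof of Theorem 2(b).** We bound from below the probability that $T=\{1,\dots,D+1\}$ is simplicial. Let $z$ denote a fresh sample.

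Given $x_1,\dots,x_D$, let $\zeta$ be a nonzero affine function vanishing at these points. For $i\le D$, choose an affine function $\gamma_i$ that is nonzero at $x_i$ and vanishes at the other $D-1$ points. By adding a multiple of $\zeta$, make $\gamma_i(z)$ uncorrelated with $\zeta(z)$. Scale all these functions to have second moment one.

*Step 1: the hyperplane $\zeta=0$ is often central.* Among $D+2$ points in general position, the hyperplane through $D$ of them separates the other two exactly when those two have coefficients of the same sign in the affine dependence. Any three points contain such a pair, so at least one third of all pairs qualify.

With $\mu=\Pr_z(\zeta>0)$, exchangeability gives $\mathbb E[2\mu(1-\mu)]\ge1/3$. Since $2\mu(1-\mu)\le1/2$, with probability at least $1/2$ we have $2\mu(1-\mu)\ge1/6$. In that case $\min(\mu,1-\mu)\ge1/12$. Fix such $x_1,\dots,x_D$.

Markov's inequality gives $\Pr(|\zeta|>5)\le1/25$. So $\zeta$ lies in each of $[-5,0]$ and $[0,5]$ with probability at least $1/25$. Its density is unimodal, and hence is nonincreasing away from zero on one of these intervals. Therefore
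$$\Pr(|\zeta|\le\epsilon)\ge\epsilon/125\qquad(0<\epsilon\le5). \tag{5}$$

*Step 2: the next point is often close to this hyperplane.* Put $y=x_{D+1}$, $B^2=\sum_i\gamma_i(y)^{-2}$ and $L=500CD$. We have
$$\mathbf 1\{B>L\}\le\sum_i\min\{1,(L\gamma_i(y))^{-2}\}.$$
Lemma 8 then gives
$$\Pr(|\zeta(y)|\le\epsilon,\ B>L)\le\sum_{i=1}^D\int_0^1\Pr\Big(|\zeta|\le\epsilon,\ |\gamma_i|\le\frac1{L\sqrt r}\Big)\,dr\le\frac{2CD\epsilon}L=\frac\epsilon{250}.$$
By (5), with probability at least $\epsilon/250$ we have both $|\zeta(y)|\le\epsilon$ and $B\le L$. Fix such a $y$.

*Step 3: the other points miss the simplex.* The affine functions
$$f_{D+1}=\zeta,\qquad f_i=\zeta-\frac{\zeta(y)}{\gamma_i(y)}\,\gamma_i\quad(i\le D)$$
vanish on the respective $D$-subsets of $T$. Put $\eta=\epsilon L$ and
$$R(z)^2=B^{-2}\sum_i\gamma_i(z)^2/\gamma_i(y)^2 .$$
All the $f_i$ have the same sign at $z$ whenever $|\zeta(z)|>\eta R(z)$. Since $R^2$ is a convex combination of the $\gamma_i^2$, Lemma 8 gives
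$$\Pr(|\zeta|\le\eta R)\le\Pr(|\zeta|\le\eta)+\sum_{k\ge0}4^{-k}\,\mathbb E\big[R^2\mathbf 1\{|\zeta|\le2^{k+1}\eta\}\big]\le5C\eta .$$

Take $\epsilon=1/(10CLN)$. By a union bound and Lemma 2(a), $T$ is simplicial with conditional probability at least $1/2$.

Combining the three steps, $T$ is simplicial with probability at least $\epsilon/1000=c/(DN)$, where $c>0$ is absolute. By Lemmas 1 and 2(b),
$$\mathbb E\,\tau(\mathcal D)\ge\frac12\binom N{D+1}\frac c{DN}=\frac c{2D(D+1)}\binom{N-1}D. \qquad ∎$$

### A.5 The extreme cases

**Proof of Proposition 1.** There are $\sum_{d\le D}\binom{N-1}d\ge V$ cells, and each vertex lies in $2^D$ of them. This gives the lower bound.

For the stated points, the cells correspond, up to sign, to sign sequences with at most $D$ changes. All but $O_D(N^{D-1})$ of these have exactly $D$ changes, occurring in pairwise disjoint pairs $\{n,n+1\}$.

For such a sequence, choose the even member of each pair. The degree-$D$ polynomial with these roots, suitably signed, agrees with the sequence wherever it is nonzero. So the $\binom{\lfloor N/2\rfloor}D$ subsets of even indices meet all but $O_D(N^{D-1})$ cells. Add one vertex from each remaining cell. ∎

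**Proof of Proposition 2.** Erdős (1964) proved that a $D$-uniform hypergraph on $N$ points with more than $C_DN^{D-2^{1-D}}$ edges contains $D$ disjoint pairs all of whose $2^D$ transversals are edges.

Suppose the omitted subsets contain such a configuration. In an affine chart, assign these pairs to opposite facets of a cube, and choose all other hyperplanes to miss the cube. Perturb the arrangement generically. Scaling each homogeneous normal to have last coordinate one shows that the arrangement comes from a data set in general position.

The perturbed cube is a cell whose vertices are exactly the omitted transversals. By Lemma 1, the family is not sufficient for this data set. ∎
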